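\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{search}{Search Theorem}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\pmin}{p_{\min}}

\title{Amortized Risk-Averse Control:\\ Optimal Survival Rates in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that runs forever in a noisy environment often violates its specification almost surely, whatever it does. For such systems, Ehlers, Moarref and Topcu proposed to maximize the worst-case probability of getting from one goal to the next. The resulting policy depends on the automaton chosen for the specification, and it need not be the policy that lasts longest.

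In this paper, we prove that an amortized form of their criterion equals the optimal \emph{survival rate}, an automaton-independent measure of how fast the probability of staying on track decays. Time is counted in visits to a chosen set of states, which the specification requires to be visited infinitely often. We show that every finite concurrent stochastic game with a Borel specification has a value for the survival rate, and that amortized risk-averse policies approach this value. For parity specifications, finite-state policies approach it, and it is a computable algebraic number if the transition probabilities are rational. If in addition every step is counted or the game is turn-based, we compute the value to within $2^{-k}$, and a policy that comes this close, in time polynomial in the size of the game and $k$. In the turn-based case we also compute the exact value in polynomial time. These running times use a recent search theorem for max-norm contractions.
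\end{abstract}

\section{Introduction}

Tasks such as patrolling a building have no end, and are naturally written as $\omega$-regular specifications. In a stochastic environment, synthesis normally maximizes the probability that the specification holds. This breaks down when some risk is always present. A robot whose wheels can slip will eventually hit a wall, so a policy that crashes within seconds and one that works for years both have probability $0$.

Ehlers, Moarref and Topcu~\cite{EMT} asked how to satisfy the specification for as long as possible in this situation. They let a policy for a Markov decision process (MDP) declare \emph{goals}, in such a way that infinitely many goals imply the specification, and they maximize the worst-case probability of reaching the next goal. They left the extension to two-player games open.

Their criterion does not yet answer their question. It is decided by the single most dangerous stretch between goals, and two automata for the same language can lead to opposite decisions (Example~\ref{ex:bridge}). There is also a more basic difficulty. A liveness requirement is never violated at a finite time, so there is no obvious lifetime against which a criterion could be checked.

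In this paper, we measure the exponential rate at which the probability of staying on track decays, in a form that also detects failures of liveness. This \emph{survival rate} refers to no automaton and no goals. It can be taken per step or per completed task, according to a \emph{clock}. We show that a small change to the criterion of~\cite{EMT} captures it exactly: a goal that is reached $j$ ticks of the clock after the previous one is weighted by $r^{-j}$, and the expected weight must be at least $1$. For finite stochastic games with simultaneous moves and full observation, we prove the following.
\begin{itemize}
\item For every Borel specification that forces the clock to diverge, the game has a value $\rho_*$ for the survival rate, and $\rho_*$ is the supremum of the achievable numbers $r$ (Theorem~\ref{thm:value}). This is a counterpart of Martin's determinacy theorem that remains informative when the usual value is $0$.
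\item For parity specifications, every rate below $\rho_*$ is achieved by a finite-state policy, with a guarantee that holds from every goal and for every horizon (Theorem~\ref{thm:parity}). In parity MDPs, the criterion of~\cite{EMT} with goals at least $k$ ticks apart has optimum $\rho_*^k$ up to a constant factor, whichever automaton is used (Theorem~\ref{thm:mdp}).
\item For parity games with rational probabilities that are turn-based or whose clock counts all steps, $k$ binary digits of accuracy for $\rho_*$ and a matching policy are obtained in polynomial time. Turn-based games are solved exactly (Theorem~\ref{thm:alg}).
\end{itemize}

\section{Related Work}

Stochastic games with Borel specifications have a value for the probability of winning~\cite{Martin98,MS}; see~\cite{CH} for the $\omega$-regular case. Almost-sure winning is also determined, in turn-based games~\cite{KMSW} and in games with simultaneous moves~\cite{AFPSS}. These results do not compare policies that lose almost surely. Carayol and Serre~\cite{CS} compare strategies by the cardinality or topological size of their sets of losing runs.

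Exponential rates are the subject of risk-sensitive control~\cite{HM} and of entropy games~\cite{ACDDHK,AGGG,AGKS}. Entropy games are turn-based and have no acceptance condition; in our terms they concern safety. Entropy has been proposed as a substitute for probability in temporal logic~\cite{ABDDM}, and the dimension of an $\omega$-regular language is given by Perron roots of components of its automaton~\cite{MeS}. Theorem~\ref{thm:mdp} has this form. Our definition of the survival rate follows the construction of packing dimension from box dimension~\cite{Tricot}. Games that characterize the packing dimension of a fixed set appear in~\cite{DFSU}. In our problem, two opposing players also determine the underlying measure.

Several proof ideas come from earlier work. Goals are from~\cite{EMT}, and games from goal to goal resemble the obligation games of~\cite{CP}. Extracting a strategy from the moves that an auxiliary player never selects is in the tradition of~\cite{Martin98}. Our algorithm uses the logarithmic operator of~\cite{AGGG} and the encoding of colors by weights from~\cite{Jur}. Combining a long-run quantity with a parity condition follows the example of mean-payoff parity and energy parity games~\cite{CHJ,CD}. Finally, we use the recent polynomial-time method for max-norm contractions~\cite{OpenAI,Fearnley}, in the form given by Asadi et al.~\cite{ACIT}. They apply it to the usual values of concurrent games.

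We know of no earlier determinacy theorem or algorithm for decay rates in games with general Borel or parity specifications.

\section{Preliminaries}

\paragraph{Games}
A \emph{game} is a tuple $\mathcal G=(S,A,B,P,s_0)$. Here $S$ is a finite set of states, $s_0\in S$ is the initial state, $A$ and $B$ are the finite action sets of the \emph{controller} and the \emph{adversary}, and $P(s,a,b)$ is a distribution on $S$. The least positive transition probability is $\pmin$. The game is \emph{turn-based} if for each $s$, $P(s,a,b)$ is independent of $a$ or independent of $b$. It is an \emph{MDP} if $|B|=1$.

A \emph{history} is a sequence $s_0a_0b_0s_1\ldots s_n$ with $P(s_i,a_i,b_i)(s_{i+1})>0$ for all $i$. A \emph{run} is an infinite such sequence. We write $g\prec h$ if $g$ is a proper prefix of $h$. A \emph{policy} $\sigma$ maps histories to distributions on $A$, and an \emph{adversary strategy} $\tau$ maps them to distributions on $B$. We write $\mu_g^{\sigma,\tau}(h)$ for the probability that play, continued from $g$, passes through $h$. We extend this notation to prefix-free sets by summation, and omit $g$ if $g=s_0$.

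The value of a matrix game $H$, whose rows belong to the maximizing controller, is $\val H$. All norms are maximum norms, logarithms are natural, and $0\cdot\infty=0$. Suprema and maxima over empty sets of rates are $0$.

\paragraph{Clocks and specifications}
A \emph{clock} is a set $T\subseteq S$, with indicator function $w$. Entering a state of $T$ is a \emph{tick}, and $t(h)=w(s_1)+\dots+w(s_n)$ counts the ticks of a history. The clock $T=S$ counts steps. A \emph{specification} is a Borel set $W$ of runs, each of which has infinitely many ticks.

A \emph{parity game} has a clock and a coloring $C:S\to\{1,\dots,d\}$, where we may assume $d\le|S|+1$. Its specification consists of the runs with infinitely many ticks on which the largest color occurring infinitely often is even. Every $\omega$-regular specification takes this form after a product with a deterministic parity automaton.

\paragraph{Results that we use}
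Deterministic perfect-information games with countably many moves and a Borel winning condition are determined~\cite{Martin75}. On a finite graph with a parity condition, the winner has a positional winning strategy~\cite{EJ}. The first-order theory of the reals has effective quantifier elimination~\cite{Tarski}. The minimal polynomial of an algebraic number can be computed from polynomially many of its digits, in time polynomial in given bounds on its degree and coefficient length~\cite{KLL}.

Only Section~\ref{sec:alg} needs the next result. It is the case $K=J+1$ of \cite[Theorem 2.5]{ACIT}, where this case is attributed in essence to~\cite{OpenAI}. Both are preprints.

\begin{search}
There is a deterministic algorithm that, given $N$, $J$ and an oracle $O:\mathbb Z^N\to\{-1,1\}^N$, runs in time polynomial in $N$ and $J$ and returns $\hat z\in\mathbb Z^N$ with the following property. Let $\kappa\in\{-1,1\}$ and $z^*\in\mathbb Z^N$ with $\|z^*\|\le 2^J$ be such that, for all $z$ and $i$,
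\[
\kappa(z_i^*-z_i)=\max_j\kappa(z^*_j-z_j)\ge0\quad\text{implies}\quad O_i(z)=\kappa .
\]
Then $\kappa(z^*_i-\hat z_i)\le0$ for all $i$.
\end{search}

\section{Problem Definition}

Fix a game, a clock and a specification $W$.

\begin{definition}[Goal marking]
A \emph{marking} is a set $M$ of histories, called \emph{goals}, such that $s_0\in M$, every run with infinitely many prefixes in $M$ lies in $W$, and $t(h)>t(g)$ for all goals $g\prec h$. It is \emph{$k$-spaced} if $t(h)\ge t(g)+k$ for all goals $g\prec h$. The set of prefix-minimal goals $h\succ g$ is $\Next(g)$. A pair $(\sigma,M)$ has \emph{level} $p$ if $\mu_g^{\sigma,\tau}(\Next(g))\ge p$ for all $g\in M$ and all $\tau$.
\end{definition}

Let $p_k$ be the supremum of the levels of $k$-spaced pairs. The criterion of~\cite{EMT} concerns deterministic policies in parity MDPs, and asks that the marking be certified by an even \emph{label} on each history. The label must exceed the current color whenever that color is odd, must be at most the current color at each non-initial goal, and may decrease only a bounded number of times. Let $\hat p_k\le p_k$ be the supremum under these restrictions. For $T=S$, the quantity optimized in~\cite{EMT} is $\hat p_1$.

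\begin{example}\label{ex:bridge}
A robot must visit a patrol state infinitely often. Its first action selects one of two such states. Action $a$ surely leads to a state that it then keeps with probability $0.6$ per step. Action $a'$ leads with probability $0.5$ to a state that it keeps with probability $0.999$ per step. All other outcomes are permanent crashes.

If the automaton signals every visit, the two actions have levels $0.6$ and $0.5$, so $a$ is preferred. Yet the probabilities of surviving $n$ steps are $0.6^{n-1}$ and $0.5\cdot0.999^{n-1}$. An automaton that signals every second visit accepts the same language, but gives the levels $0.36$ and $0.4995$, so that $a'$ is preferred.
\end{example}

For $E\subseteq W$ and $n\ge1$, let $E_n$ be the set of prefixes of runs in $E$ that end with the $n$th tick. This set is prefix-free. Put
\[
\nu^{\sigma,\tau}(E)=\limsup_{n\to\infty}\ \mu^{\sigma,\tau}(E_n)^{1/n}.
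\]
The number $\nu^{\sigma,\tau}(W)$ is the decay rate of the probability that $W$ can still be satisfied. It overlooks liveness. If $W$ says that a fair coin eventually shows only heads, then every history can be extended to a run in $W$, and the rate is $1$. But $W$ is the union of the sets ``only heads after step $j$'', each of which has rate $1/2$. We therefore allow $W$ to be split into countably many cases.

\begin{definition}[Survival rate]
The \emph{survival rate} of $\sigma$ against $\tau$ is
\[
\rho(\sigma,\tau)=\inf\Big\{\sup_{i}\nu^{\sigma,\tau}(E^i)\ :\ W=E^1\cup E^2\cup\cdots\Big\}.
\]
\end{definition}

If $\rho(\sigma,\tau)<1$, then $W$ has probability $0$. A product with a deterministic automaton preserves runs, probabilities and ticks, and hence also the survival rate.

For $r\in(0,1]$, the \emph{weight} of a prefix-free set $U$ of extensions of $g$ is
\[
\wt_g^{\sigma,\tau}(U)=\sum_{h\in U}\mu_g^{\sigma,\tau}(h)\,r^{-(t(h)-t(g))}.
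\]

\begin{definition}[Amortized risk-averseness]
A pair $(\sigma,M)$ of a policy and a marking is \emph{$r$-amortized} if $\wt_g^{\sigma,\tau}(\Next(g))\ge1$ for all $g\in M$ and all $\tau$.
\end{definition}

If consecutive goals are always one tick apart, this says that the pair has level $r$. In general, a longer stretch may carry more risk. Our problem is to determine $\sup_\sigma\inf_\tau\rho(\sigma,\tau)$ and to find policies that approach it.

\section{Characterizing the Optimal Survival Rate}

\subsection{Borel specifications}

\begin{lemma}\label{lem:sound}
If $(\sigma,M)$ is $r$-amortized, then $\rho(\sigma,\tau)\ge r$ for every $\tau$.
\end{lemma}
\begin{proof}
Fix $\tau$ and drop the superscripts. Call a goal $g$ \emph{live} if $\mu(g)>0$. We claim that if $\nu(E)<r$ and $g$ is live, then some live goal $h\succ g$ is not a prefix of any run in $E$.

Let $U_0=\{g\}$ and $U_{m+1}=\bigcup_{h\in U_m}\Next(h)$. Each $U_m$ is prefix-free, its members have at least $m$ ticks, and $\wt_g(U_m)\ge1$ by induction. If the claim fails, then for $m\ge1$ every live member of $U_m$ with $n$ ticks extends a member of $E_n$. Hence
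\[
0<\mu(g)r^{-t(g)}\le\sum_{h\in U_m}\mu(h)r^{-t(h)}\le\sum_{n\ge m}\mu(E_n)r^{-n}.
\]
The right side tends to $0$ as $m\to\infty$, because $\nu(E)<r$. This proves the claim.

Now suppose that $W=\bigcup_iE^i$ with $\nu(E^i)<r$ for all $i$. Choose live goals $s_0\prec g_1\prec g_2\prec\cdots$ such that $g_i$ is not a prefix of any run in $E^i$. Their limit lies in $W$ but in no $E^i$, a contradiction.
\end{proof}

For the converse, we need one adversary strategy that works for all horizons at once. We first construct it for a single stretch between goals. Fix $r$. A \emph{continuation} of $g$ is a history $h\succ g$ with $t(h)>t(g)$. An \emph{offer} at $g$ is a finite prefix-free set $U$ of continuations for which some $\sigma$ satisfies $\wt_g^{\sigma,\tau}(U)>1$ for all $\tau$.

\begin{lemma}\label{lem:stop}
Let $R$ be a set of continuations of $g$ that contains no offer. Then there is a strategy $\tau$ such that $\wt_g^{\sigma,\tau}(U)\le1$ for all $\sigma$ and all prefix-free sets $U\subseteq R$, finite or infinite.
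\end{lemma}
\begin{proof}
We use the standard value iteration for games with nonnegative payoffs. For a history $h$ ending in $s$ and a function $v$ on histories, define the matrix
\[
(\mathsf H_hv)(a,b)=\sum_{s'}P(s,a,b)(s')\,r^{-w(s')}\,v(habs').
\]
On the extensions of $g$, including $g$, let $v_0=0$ and $v_{n+1}(h)=\max\{1_R(h),\val\mathsf H_hv_n\}$. These functions are finite and increase to a limit $v$ with values in $[0,\infty]$.

By induction on $n$, from each $h$ the controller can guarantee weight $v_n(h)$ for some finite prefix-free subset of $R$. Either the set $\{h\}$ does this, or she plays an optimal mixed action of $\mathsf H_hv_{n-1}$ and uses the union of the sets for the successors of $h$. Since $R$ contains no offer, $v(g)\le1$.

Let $y_n$ be an optimal mixed action of the adversary in $\mathsf H_hv_n$, and let $\tau(h)$ be a limit point of $(y_n)$. For $m\le n$ and every $a$, we have $\sum_by_n(b)(\mathsf H_hv_m)(a,b)\le v(h)$. Letting first $n$ tend to infinity along a subsequence, and then $m$, gives
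\begin{equation}\label{eq:super}
\sum_b\tau(h)(b)\,(\mathsf H_hv)(a,b)\le v(h)\qquad\text{for all }a.
\end{equation}
So under $\tau$ and any $\sigma$, the process $r^{-(t(h)-t(g))}v(h)$ is a nonnegative supermartingale that starts at $v(g)\le1$. As $v\ge1$ on $R$, stopping it on $U$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:value}
For every finite concurrent game, every clock, and every Borel set $W$ of runs with infinitely many ticks,
\[
\sup_\sigma\inf_\tau\rho(\sigma,\tau)\;=\;\inf_\tau\sup_\sigma\rho(\sigma,\tau)\;=\;\sup\{r\in(0,1]:\text{an $r$-amortized pair exists}\}.
\]
We denote this number by $\rho_*$.
\end{theorem}
\begin{proof}
For $r\in(0,1]$, consider the following \emph{goal game}, which starts at the history $s_0$. At the current history $g$, Proposer names an offer $U$. Chooser selects $h\in U$, which becomes the current history. Proposer loses if she cannot move, and wins an infinite play if its limit run lies in $W$. There are countably many moves and the winning condition is Borel, so one player has a winning strategy.

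\textbf{Proposer wins.} Let $M$ consist of the histories that become current in plays consistent with her strategy. Since offers are prefix-free, each $g\in M$ arises from exactly one finite play, and $\Next(g)$ is the offer made there. A run with infinitely many prefixes in $M$ is the limit of a consistent play, so $M$ is a marking. Let $\sigma$ follow the policy that witnesses the offer at the latest goal. Then $(\sigma,M)$ is $r$-amortized.

\textbf{Chooser wins.} Let $\pi$ be a finite play consistent with his strategy, with current history $g$ and Proposer to move. Let $R_\pi$ be the set of continuations of $g$ that he does not select in reply to any offer after $\pi$. This set contains no offer, since he would have to select one of its members. Let $\tau_\pi$ be given by Lemma~\ref{lem:stop}.

We define $\tau$ by maintaining such a play $\pi$, initially the empty one. The adversary follows $\tau_\pi$ until the history $h$ is a continuation of $g$ outside $R_\pi$. He then takes a fixed offer $U$ to which Chooser replies $h$, and replaces $\pi$ by $\pi Uh$. These updates depend only on the history.

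A run with infinitely many updates is the limit of a play won by Chooser, so it is not in $W$. Thus $W$ is the union of the countably many sets
\[
E^\pi=\{\text{runs in $W$ on which $\pi$ is the last play maintained}\}.
\]
For $n>t(g)$, the set $E^\pi_n$ is a prefix-free subset of $R_\pi$, and $\tau$ agrees with $\tau_\pi$ on the way from $g$ to its members. Lemma~\ref{lem:stop} gives $\mu^{\sigma,\tau}(E^\pi_n)\le r^{\,n-t(g)}$ for every $\sigma$. Hence $\sup_\sigma\rho(\sigma,\tau)\le r$.

To conclude, let $r_0$ be the last of the three quantities in the theorem. Lemma~\ref{lem:sound} gives $r_0\le\sup\inf\rho\le\inf\sup\rho\le1$. For every $r\in(r_0,1]$ Chooser wins, so $\inf\sup\rho\le r$.
\end{proof}

In particular, Proposer wins the goal game for $r<\rho_*$, and Chooser wins it for $r>\rho_*$.

\subsection{Parity specifications}

The survival rate is defined by a limit superior, which is a weak guarantee. For parity specifications, a much stronger guarantee is available at every rate below $\rho_*$. We call a pair $(\sigma,M)$ \emph{finite-state} if a finite automaton reading the history computes $\sigma$ and recognizes $M$.

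\begin{theorem}\label{thm:parity}
The following hold in every finite concurrent parity game, with any clock.
\begin{enumerate}
\item[(a)] For $0<r<\rho_*$, there are a finite-state $r$-amortized pair and a number $L$ such that consecutive goals are at most $L$ steps apart. From every goal, against every $\tau$ and for all $n\ge1$, a goal at least $n$ ticks later is reached with probability at least $r^{n+L}$.
\item[(b)] We have $p_k\le\rho_*^k$ for all $k\ge1$, and $p_k^{1/k}\to\rho_*$.
\item[(c)] If $P$ is rational, then $\rho_*$ is a computable algebraic number.
\end{enumerate}
\end{theorem}
\begin{proof}
The \emph{type} of a continuation $h$ of $g$ is the pair $(c,s')$, where $c$ is the largest color entered after $g$ and $s'$ is the last state of $h$. Call a set $X$ of types \emph{available} at $g$ if the set $R$ of continuations with type in $X$ contains an offer. This depends only on the last state of $g$.

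Consider the finite parity game in which, at state $s$, Proposer names an available set $X$ and Chooser selects $(c,s')\in X$. The color $c$ is emitted and play continues at $s'$. Proposer loses if she cannot move. This game has the same winner as the goal game. Indeed, Proposer can replace $X$ by an offer with types in $X$, and Chooser can treat an offer as the set of its types. The largest recurring color is the same in both games, and every continuation contains a tick.

(a) For $r<\rho_*$, Proposer wins the finite game positionally. Fix one offer and one witnessing policy for each state from which she wins. The pair constructed in Theorem~\ref{thm:value} is then finite-state, and the offers have a common bound $L$ on their depth.

Starting from $\{g\}$, repeatedly replace every goal $h$ with $t(h)<t(g)+n$ by $\Next(h)$. This never decreases $\wt_g$, and it stops after at most $n$ rounds. The resulting set has weight at least $1$, and its members lie between $n$ and $n+L$ ticks after $g$. So its probability is at least $r^{n+L}$.

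(b) A $k$-spaced pair of level $p>0$ is $p^{1/k}$-amortized, so $p_k\le\rho_*^k$. Conversely, apply the replacement in (a) with $n=k$, first from $s_0$ and then from each goal obtained. This gives a $k$-spaced marking of level $r^{k+L}$, for any $0<r<\rho_*$.

(c) Fix $g$, $X$ and the associated set $R$. The \emph{index} of an extension $h$ of $g$ records its last state, the largest color entered after $g$ ($0$ if none), and whether a tick has occurred after $g$. Membership in $R$ and the functions $v_n$ of Lemma~\ref{lem:stop} depend only on the index.

We claim that $X$ is unavailable if and only if the following exist: a set $I$ of indices containing the index $j_0$ of $g$, and for each $j\in I$ a real number $u_j$ and a distribution $y_j$ on $B$, such that $y_j$ keeps the index in $I$ against every $a$, and
\begin{equation}\label{eq:cert}
u_{j_0}\le1,\qquad u_j\ge1_R(j),\qquad \sum_by_j(b)(\mathsf H_ju)(a,b)\le u_j\qquad(j\in I,\ a\in A).
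\end{equation}
If $X$ is unavailable, take $I=\{v<\infty\}$ and $u=v$, and use~\eqref{eq:super}. Conversely, \eqref{eq:cert} yields a supermartingale as in Lemma~\ref{lem:stop}, which excludes offers in $R$.

The winner of the finite game is a computable Boolean function of which sets are available. So the set of $r\in(0,1]$ for which Proposer wins has a computable first-order definition with rational coefficients. Its supremum is $\rho_*$, and quantifier elimination finishes the proof.
\end{proof}

\subsection{Markov decision processes}

In a parity MDP, call $D\subseteq S$ an \emph{accepting component} if, for some even $c$, it is a strongly connected component of the transition graph restricted to colors at most $c$, and it contains a cycle, a state of color $c$ and a state of $T$. We also require that $D$ be reachable from $s_0$ in the full graph. Unlike an end component, $D$ may be left with positive probability under every action. Let $\lambda_D$ be the infimum of the $r\in(0,1]$ for which the linear system
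\begin{equation}\label{eq:lp}
u(s)\ge1,\qquad\sum_{s'\in D}P(s,a)(s')\,r^{-w(s')}u(s')\le u(s)\qquad(s\in D,\ a\in A)
\end{equation}
has a solution. For $r=1$ it has the solution $u=1$.

\begin{theorem}\label{thm:mdp}
In every parity MDP, $\rho_*=\max_D\lambda_D$, and
$\pmin^{2|S|}\rho_*^k\le\hat p_k\le\rho_*^k$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Every run in $W$ stays in some accepting component $D$ after some history $g$ that ends in $D$. If $u$ solves~\eqref{eq:lp}, then from $g$ on, the process $r^{-t(h)}u(s)$, where $s$ is the current state, is a supermartingale when set to $0$ on leaving $D$. So the runs belonging to the pair $(g,D)$ have $\nu\le r$ under every policy. Hence $\rho_*\le\max_D\lambda_D$.

Fix $D$ and $0<r<\lambda_D$. Let $V_k$ be the largest probability, over policies and initial states in $D$, of staying in $D$ up to and including the $k$th tick. Then $V_{k+l}\le V_kV_l$. Suppose that $V_k<r^k$ for some $k$, so that $\sum_nV_nr^{-n}<\infty$. Let $Z$ be the number of ticks before $D$ is left. The function $u(s)=\sup_\sigma\mathbb E_s^\sigma[r^{-Z}]$ is then finite, and conditioning on the first step shows that it solves~\eqref{eq:lp}. This contradicts $r<\lambda_D$. Thus $V_k\ge\lambda_D^k$ for all $k$.

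As a reachability probability in a finite MDP, $V_k$ is attained by a deterministic policy from some $s\in D$. Fix $s'\in D$ with the largest color $c$ of $D$. Repeat three phases: attempt a shortest path to $s$, follow this policy for $k$ ticks, and attempt a shortest path to $s'$. Except for the first one, the paths are taken inside $D$. Declare a goal at the end of each round, as long as all phases so far have succeeded. This marking is $k$-spaced and has level at least $\pmin^{2|S|}\lambda_D^k$.

Give the label $c$ to every history that has completed a round and is a prefix of a goal. Give all other histories a fixed even label above $d$. This labeling is valid and decreases at most once. Therefore $\pmin^{2|S|}\lambda_D^k\le\hat p_k\le p_k\le\rho_*^k$. Letting $k\to\infty$ gives $\lambda_D\le\rho_*$, and both claims follow.
\end{proof}

For MDPs, $\rho_*$ can thus be approximated by bisection and linear programming alone.

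\section{Computing Amortized Risk-Averse Policies}\label{sec:alg}

The finite game of Theorem~\ref{thm:parity} has exponentially many moves, each of which involves another game. We now replace both layers by one fixed-point equation of polynomial size. Throughout this section, $\mathcal G$ is a parity game with rational probabilities, and either $T=S$ or $\mathcal G$ is turn-based.

\subsection{Testing a given rate}

We let the adversary \emph{cut} the run into blocks. At each cut the controller receives a large reward or penalty, according to the largest color in the block. If he cuts infinitely often, these payments enforce the parity condition. If he stops cutting, the rate of survival decides.

Let $Q=S\times\{0,\dots,d\}$, $N=|Q|$ and $q_0=(s_0,0)$. A \emph{node} $q=(s,c)$ records the current state and the largest color entered since the last cut. A move to $s'$ leads to $q\cdot s'=(s',\max\{c,C(s')\})$. If $c\ge1$, a \emph{cut of color $c$} leads from $(s,c)$ to $(s,0)$.

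Fix rationals $r\in(0,1]$ and $\varepsilon\in(0,1/9]$, and put
\[
K=\Big\lceil\log_2\frac{3|B|}{\varepsilon\,\pmin\,r}\Big\rceil,\qquad
\Lambda_c=K(-3N)^c,\qquad
\Delta=K(3N)^d+K,\qquad
\eta=\frac1{\lceil N\Delta/\varepsilon\rceil}.
\]
Then $e^K\ge3|B|/(\varepsilon\pmin r)$. If $c$ is the largest of the colors $c_1,\dots,c_j$, where $1\le j\le N$, then
\begin{equation}\label{eq:dom}
(-1)^c\sum_i\Lambda_{c_i}\ \ge\ K(3N)^c-NK(3N)^{c-1}\ >\ NK .
\end{equation}
For $x\in\mathbb R^Q$ and $q=(s,c)$, define
\begin{align*}
H_q(x)(a,b)&=\sum_{s'}P(s,a,b)(s')\,r^{-w(s')}\,e^{x(q\cdot s')},\\
\Phi_q(x)&=\min\big\{\log\val H_q(x)-5\varepsilon,\ \ \Lambda_c+x(s,0)\big\},
\end{align*}
where the second term is omitted if $c=0$. The map $\Phi$ is monotone and commutes with the addition of constants, so it is nonexpansive. We seek $x$ with
\begin{equation}\label{eq:fix}
\|\Phi(x)-(1+\eta)x\|\le\varepsilon .
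\end{equation}

\begin{lemma}\label{lem:compute}
A rational solution $x$ of~\eqref{eq:fix} can be computed in time polynomial in the encoding lengths of $\mathcal G$, $r$ and $\varepsilon$. So can rational mixed actions $\alpha_q$ that guarantee at least $(1-\varepsilon/2)\val H_q(x)$ in $H_q(x)$.
\end{lemma}
\begin{proof}
We first evaluate $\Phi$ at a rational point, with error $O(\beta)$ for a given small $\beta$. Some care is needed because $e^{x(q)}$ can be too large to write down. By factoring out the largest exponential that occurs in an entry, we approximate its logarithm to within $\beta$ by a rational $m(a,b)$. This changes $\log\val$ by at most $\beta$. Let $m_0=\min_b\max_am(a,b)$. The matrix with entries $e^{m(a,b)-m_0}$ has a value $V\in[1/|A|,1]$.

Clip its entries to $[\beta/|A|,\,|A|/\beta]$. This raises each entry by at most $\beta/|A|\le\beta V$. To bound the decrease of the value, mix an optimal action of the unclipped matrix with the uniform distribution, giving the latter weight $\beta$. The mixture earns at least $1$ in every column with a lowered entry, and at least $(1-\beta)V$ in all other columns. So the clipped value is within $\beta V$ of $V$, and an optimal action for the clipped matrix guarantees $(1-2\beta)V$ in the unclipped one. The clipped entries have short rational approximations with relative error $\beta$. Linear programming now gives the value and an action with relative error $O(\beta)$, in time polynomial in the input and $\log(1/\beta)$.

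The contraction $\Phi/(1+\eta)$ has a fixed point $x^*$, and $\|x^*\|\le\|\Phi(0)\|/\eta\le\Delta/\eta$. Put $G(x)=\Phi(x)-(1+\eta)x$ and $\delta=\varepsilon\eta/9$. Let $O_q(z)$ be the sign of an approximation of $G_q(\delta z)$ with error less than $\delta$, where $0$ counts as positive.

Take $\kappa=1$ and $z^*=\lfloor x^*/\delta\rfloor-2/\eta$, coordinatewise. Suppose that $z^*_q-z_q=\max_j(z_j^*-z_j)\ge0$, and let $\gamma=2/\eta+z^*_q-z_q$. Then $\delta z\ge x^*-\delta(\gamma+1)$ in all coordinates, and $\delta z_q\le x^*(q)-\delta\gamma$. Therefore
\[
G_q(\delta z)\ge-\delta(\gamma+1)+(1+\eta)\delta\gamma=\delta(\eta\gamma-1)\ge\delta,
\]
and $O_q(z)=1$. So $(\kappa,z^*)$ satisfies the hypothesis of the Search Theorem, for a polynomially bounded $J$. By the symmetric calculation, so does $(-1,\lceil x^*/\delta\rceil+2/\eta)$. The output $\hat z$ lies between these two vectors. Hence $x=\delta\hat z$ satisfies $\|x-x^*\|\le3\delta/\eta$, and $\|G(x)\|\le3\|x-x^*\|\le\varepsilon$.
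\end{proof}

The sign of $x(q_0)$ tells us which player can use $x$. In both cases we build a graph on $Q$ whose edges are moves and cuts, and use the following observation. If a path traces a run and has infinitely many cuts, then its largest recurring cut color is the largest recurring color of the run. Moreover, this color is the largest cut color on some simple cycle of the graph, because each recurring edge lies on a simple cycle of recurring edges.

\begin{lemma}\label{lem:max}
If $x$ solves~\eqref{eq:fix} and $x(q_0)\ge0$, then the actions $\alpha_q$ and a counter up to $\ell=\lceil(4\|x\|+2)/\varepsilon\rceil$ define an $r$-amortized pair. In particular, $\rho_*\ge r$.
\end{lemma}
\begin{proof}
Call a move $q\to q\cdot s'$ \emph{good} if $x(q\cdot s')\ge x(q)-K$. Consider the graph of all good moves and all cuts, restricted to the nodes reachable from $q_0$. We claim that a node at distance $j$ from $q_0$ has $x(q)\ge-j\Delta$. Since $j<N$ and $\eta N\Delta\le\varepsilon$, this bound and~\eqref{eq:fix} give
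\begin{equation}\label{eq:sub}
\Phi_q(x)\ge x(q)-2\varepsilon .
\end{equation}
A cut of color $c$ from $q$ therefore changes $x$ by at least $-\Lambda_c-K\ge-\Delta$. A good move changes it by at least $-K\ge-\Delta$. The claim follows by induction, and~\eqref{eq:sub} holds throughout the graph.

Summing these changes around a simple cycle shows that its cuts satisfy $\sum_i\Lambda_{c_i}\ge-NK$. If the cycle has a cut, its largest cut color is even by~\eqref{eq:dom}. So every run traced by a path with infinitely many cuts satisfies the parity condition.

By~\eqref{eq:sub}, $\val H_q(x)\ge(1+3\varepsilon)e^{x(q)}$, so $\alpha_q$ guarantees $(1+2\varepsilon)e^{x(q)}$. Moves that are not good contribute at most $r^{-1}e^{x(q)-K}\le\varepsilon e^{x(q)}$ to each entry. The good moves alone thus contribute at least $(1+\varepsilon)e^{x(q)}$ against every $b$.

Let the policy play $\alpha_q$ at the current node $q$, and cut after every $\ell$ steps. For a block that starts at a node of the graph, iterating the last estimate gives, against every $\tau$,
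\[
\mathbb E\big[r^{-(\text{ticks in the block})};\ \text{all its moves are good}\big]\ \ge\ (1+\varepsilon)^\ell e^{-2\|x\|}\ \ge\ 2 .
\]
Blocks without a tick contribute at most $1$. Let the goals be the histories made of complete blocks, each of which has a tick and only good moves. By the previous paragraph this is a marking, and $\Next(g)$ always has weight at least $1$.
\end{proof}

Put $\Theta=1$ if $T=S$, and $\Theta=N\pmin^{-2N}$ otherwise.

\begin{lemma}\label{lem:min}
If $x$ solves~\eqref{eq:fix} and $x(q_0)<0$, then $\rho_*\le re^{9\varepsilon\Theta}$.
\end{lemma}
\begin{proof}
Call $q$ a \emph{cut node} if the second term attains the minimum in $\Phi_q(x)$. Nodes $(s,0)$ are not cut nodes. At every non-cut node, take an optimal mixed action of the adversary in $H_q(x)$, choosing a pure one if the game is turn-based. Delete the actions of probability below $\varepsilon/|B|$ and renormalize, to obtain $y_q$. This multiplies the remaining probabilities by at most $1/(1-\varepsilon)\le e^{2\varepsilon}$.

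Consider the graph with the cut at each cut node and, at each other node, the moves that are possible under $y_q$ and some $a$. Restrict it to the nodes reachable from $q_0$. We claim that a node at distance $j$ has $x(q)\le j\Delta$. As before, this bound gives $\Phi_q(x)\le x(q)+2\varepsilon$. At a cut node, the cut therefore changes $x$ by at most $-\Lambda_c+K\le\Delta$. At any other node we get
\begin{equation}\label{eq:adv}
\sum_by_q(b)\,H_q(x)(a,b)\le e^{x(q)+9\varepsilon}\qquad\text{for all }a .
\end{equation}
Each edge $q\to q'$ contributes at least $(\varepsilon\pmin/|B|)e^{x(q')}$ to the left side for some $a$. Since $e^{9\varepsilon}<3$, we obtain $x(q')\le x(q)+K$. The claim follows by induction, so these estimates hold throughout the graph.

The cuts on a simple cycle now satisfy $\sum_i\Lambda_{c_i}\le NK$. If there is a cut, the largest cut color is odd by~\eqref{eq:dom}. Let $\tau$ track the node, cut at cut nodes, and play $y_q$. A run that is compatible with $\tau$ and has infinitely many cuts is not in $W$.

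We cover $W$ by two countable families of subsets, indexed by histories $g$. If $g$ contains an action to which $\tau$ gives probability $0$, take the runs through $g$; these have $\nu=0$. Otherwise, take the runs through $g$ that are compatible with $\tau$ and enter no cut node after $g$. It remains to bound $\nu$ for these sets.

Start at a non-cut node $q$ of the graph. Let $\theta$ be the number of steps to the next tick. Let $Y=e^{x(q')}$ if this tick occurs at node $q'$ and no cut node is entered up to and including the tick. Let $Y=0$ otherwise. We show that every policy satisfies
\begin{equation}\label{eq:tick}
\mathbb E[Y]\le re^{9\varepsilon\Theta}e^{x(q)} .
\end{equation}
By~\eqref{eq:adv} and optional stopping, $\mathbb E[e^{-9\varepsilon\theta}Y]\le re^{x(q)}$. If $T=S$, then $\theta=1$ and we are done.

Otherwise the game is turn-based and the $y_q$ are pure. Maximizing $\mathbb E[Y]$ is then a problem with nonnegative terminal payoffs in a finite MDP, so it suffices to consider a deterministic positional policy. Such a policy gives a Markov chain with at most $N$ nonterminal nodes and positive transition probabilities at least $\pmin$. Let $F$ be the event that $Y>0$ and the tick occurs at a given node $q'$, and suppose that $\Pr(F)>0$. From every node where $F$ is still possible, it occurs within $N$ steps with probability at least $\pmin^N$. Hence $\Pr(F)\ge\pmin^N$ and $\mathbb E[\theta;F]\le N\pmin^{-N}$, so $\mathbb E[\theta\mid F]\le\Theta$. Jensen's inequality gives $\mathbb E[e^{-9\varepsilon\theta}\mid F]\ge e^{-9\varepsilon\Theta}$. Since $Y$ is constant on $F$, summing over $q'$ proves~\eqref{eq:tick}.

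Iterating~\eqref{eq:tick}, the probability of $n$ further ticks without a cut is at most $e^{2\|x\|}(re^{9\varepsilon\Theta})^n$. So $\rho(\sigma,\tau)\le re^{9\varepsilon\Theta}$ for every $\sigma$.
\end{proof}

\subsection{Computing the optimal rate}

Algorithm~\ref{alg} combines the test with binary search.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\Function{SurvivalRate}{$\mathcal G,k$}
\State $\varepsilon\gets2^{-k}/(36\Theta)$;\quad $\mathit{lo}\gets0$;\quad $\mathit{hi}\gets1$
\While{$\mathit{hi}-\mathit{lo}>2^{-k-1}$}
\State $r\gets(\mathit{lo}+\mathit{hi})/2$
\State compute $x$ and the actions $\alpha_q$ by Lemma~\ref{lem:compute}
\If{$x(q_0)\ge0$}
\State $\mathit{lo}\gets r$; store the pair of Lemma~\ref{lem:max}
\Else
\State $\mathit{hi}\gets r$
\EndIf
\EndWhile
\State \Return $\mathit{lo}$ and the last stored pair, if any
\EndFunction
\end{algorithmic}
\caption{Approximating the optimal survival rate.}\label{alg}
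\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\mathcal G$ be a finite concurrent parity game with rational probabilities, such that $T=S$ or $\mathcal G$ is turn-based.
\begin{enumerate}
\item[(a)] In time polynomial in $k$ and the encoding length of $\mathcal G$, Algorithm~\ref{alg} returns $r$ with $r\le\rho_*\le r+2^{-k}$. If $r>0$, it also returns an $r$-amortized pair that uses polynomially many bits of memory.
\item[(b)] If $\mathcal G$ is turn-based, the minimal polynomial of $\rho_*$ is computable in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Lemmas~\ref{lem:max} and~\ref{lem:min} preserve the invariant $\mathit{lo}\le\rho_*\le\mathit{hi}\cdot e^{9\varepsilon\Theta}$. Since $e^{9\varepsilon\Theta}\le1+2^{-k-1}$, the output has the stated accuracy. There are $k+1$ rounds. In each of them, $r$, $\varepsilon$, $x$ and $\ell$ have polynomial length, and Lemma~\ref{lem:compute} bounds the time.

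(b) In a turn-based game, the matrices $\mathsf H_jv_n$ in the proof of Theorem~\ref{thm:parity}(c) have pure optimal actions. So the $y_j$ in~\eqref{eq:cert} can be taken pure. For each of the finitely many choices of $I$ and pure $(y_j)$, \eqref{eq:cert} is a linear system in at most $2N$ unknowns, with coefficients affine in $1/r$. By Farkas' lemma and Cramer's rule, its solvability is determined by the signs of the minors of its augmented matrix. After clearing denominators, each minor is an integer polynomial in $1/r$, of degree at most $2N+1$ and with coefficients of polynomial length.

If $0<\rho_*<1$, the winner of the goal game changes at $\rho_*$. Hence some minor that is not identically zero vanishes at $1/\rho_*$. The minimal polynomial of $\rho_*$ divides the reversal of this polynomial, so its degree and coefficient length are polynomially bounded. The same is trivially true if $\rho_*\in\{0,1\}$. Part (a) supplies enough digits for the algorithm of~\cite{KLL}.
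\end{proof}

\section{Examples}

We have not implemented the algorithm. Two examples that can be solved by hand show the role of the clock.

\subsection{Patrolling against an adversary}

A robot must return to its base infinitely often. From the base, it takes a route of one step or a route of two steps. The adversary simultaneously blocks one route, and taking that route causes a crash. If the clock counts returns to the base, uniform play by either player shows that $\rho_*=1/2$.

If the clock counts steps, let $r=(\sqrt5-1)/2$, so that $r+r^2=1$. The robot takes the short route with probability $r$, and declares each return a goal. Whichever route is open, the next goal has weight $1$. Conversely, the adversary can leave the short route open with probability $r$. Let $u$ be $1$ at the base, $1/r$ midway along the long route, and $0$ after a crash. Then $r^{-n}u(s_n)$ is a martingale, so $n$ steps are survived with probability at most $r^n$. Hence $\rho_*=(\sqrt5-1)/2$.

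\subsection{Repeating a reachability task}

Take a reachability game with target $f\ne s_0$ and value $v$. Redirect $f$ to $s_0$, let $T=\{f\}$, and require infinitely many visits to $f$. Each player can restart an $\epsilon$-optimal strategy after every visit. For the controller, this gives a $(v-\epsilon)$-amortized pair whenever $\epsilon<v$. For the adversary, it gives $\mu(W_n)\le(v+\epsilon)^n$. So $\rho_*=v$. The problem solved by Theorem~\ref{thm:alg}(b) therefore includes simple stochastic games.

\section{Conclusion}

We have shown that control remains a well-posed optimization problem when failure is almost sure. In finite games with Borel specifications and a diverging clock, the survival rate has a value, and the goal-based criterion of~\cite{EMT} characterizes it once risk is amortized over time. For parity specifications, finite-state policies come arbitrarily close to this value.

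Two limitations remain. For concurrent parity games whose clock skips some steps, we have proved computability but no polynomial time bound. Also, a rate ignores constant factors, such as a risk that is taken only once. Choosing among policies of equal rate calls for a finer criterion.

\begin{thebibliography}{99}\small
\bibitem{AGGG} M.~Akian, S.~Gaubert, J.~Grand-Cl\'ement, J.~Guillaud. The operator approach to entropy games. \emph{Theory Comput. Syst.}, 2019. arXiv:1904.05151.
\bibitem{AGKS} X.~Allamigeon, S.~Gaubert, R.~D.~Katz, M.~Skomra. Universal complexity bounds based on value iteration and application to entropy games. \emph{ICALP}, 2022. arXiv:2206.09044.
\bibitem{ACIT} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, P.~Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
\bibitem{ABDDM} E.~Asarin, M.~Blockelet, A.~Degorre, C.~Dima, C.~Mu. Asymptotic behaviour in temporal logic. \emph{CSL-LICS}, 2014.
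\bibitem{ACDDHK} E.~Asarin, J.~Cervelle, A.~Degorre, C.~Dima, F.~Horn, V.~Kozyakin. Entropy games and matrix multiplication games. \emph{STACS}, 2016. arXiv:1506.04885.
\bibitem{AFPSS} G.~Ashkenazi-Golan, J.~Flesch, A.~Predtetchinski, E.~Solan, O.~N.~Solan. Determinacy for Blackwell games with unbounded payoff functions. arXiv:2612.26434, 2026.
\bibitem{CS} A.~Carayol, O.~Serre. How good is a strategy in a game with nature? arXiv:2002.09942, 2020.
\bibitem{CD} K.~Chatterjee, L.~Doyen. Energy parity games. \emph{Theoret. Comput. Sci.} 458, 2012.
\bibitem{CH} K.~Chatterjee, T.~A.~Henzinger. A survey of stochastic $\omega$-regular games. \emph{J. Comput. Syst. Sci.} 78, 2012.
\bibitem{CHJ} K.~Chatterjee, T.~A.~Henzinger, M.~Jurdzi\'nski. Mean-payoff parity games. \emph{LICS}, 2005.
\bibitem{CP} K.~Chatterjee, N.~Piterman. Obligation Blackwell games and p-automata. arXiv:1206.5174, 2012.
\bibitem{DFSU} T.~Das, L.~Fishman, D.~Simmons, M.~Urba\'nski. A variational principle in the parametric geometry of numbers. \emph{Adv. Math.}, 2024.
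\bibitem{EMT} R.~Ehlers, S.~Moarref, U.~Topcu. Risk-averse control of Markov decision processes with $\omega$-regular objectives. \emph{CDC}, 2016. arXiv:1603.06716.
\bibitem{EJ} E.~A.~Emerson, C.~S.~Jutla. Tree automata, mu-calculus and determinacy. \emph{FOCS}, 1991.
\bibitem{Fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
\bibitem{HM} R.~A.~Howard, J.~E.~Matheson. Risk-sensitive Markov decision processes. \emph{Management Sci.} 18, 1972.
\bibitem{Jur} M.~Jurdzi\'nski. Deciding the winner in parity games is in UP $\cap$ co-UP. \emph{Inform. Process. Lett.} 68, 1998.
\bibitem{KLL} R.~Kannan, A.~K.~Lenstra, L.~Lov\'asz. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. \emph{Math. Comp.} 50, 1988.
\bibitem{KMSW} S.~Kiefer, R.~Mayr, M.~Shirmohammadi, D.~Wojtczak. On strong determinacy of countable stochastic games. \emph{LICS}, 2017. arXiv:1704.05003.
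\bibitem{MS} A.~Maitra, W.~Sudderth. Finitely additive stochastic games with Borel measurable payoffs. \emph{Int. J. Game Theory} 27, 1998.
\bibitem{Martin75} D.~A.~Martin. Borel determinacy. \emph{Ann. of Math.} 102, 1975.
\bibitem{Martin98} D.~A.~Martin. The determinacy of Blackwell games. \emph{J. Symbolic Logic} 63, 1998.
\bibitem{MeS} W.~Merzenich, L.~Staiger. Fractals, dimension, and formal languages. \emph{RAIRO Inform. Th\'eor. Appl.} 28, 1994.
\bibitem{OpenAI} OpenAI. Strongly polynomial linear programming. Preprint, 2026.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Tricot} C.~Tricot. Two definitions of fractional dimension. \emph{Math. Proc. Cambridge Philos. Soc.} 91, 1982.
\end{thebibliography}
\end{document}
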